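\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Stealth Is Not Free for Broadcast Channels\\ with Two Confidential Messages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stealth costs no rate on the wiretap channel. With two confidential messages, stealth
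asks that each receiver, given its own codeword, see a memoryless channel. We show that
this requirement can remove essentially all of the gain over time division. For every
small $\eta>0$ we construct a discrete memoryless broadcast channel on which both users
simultaneously attain a fraction $3/4-\eta$ of their single-user secrecy capacities
under strong secrecy, while under stealth the two fractions sum to at most $1+\eta$.
The result extends to reference channels with any finite memory that is fixed before
the broadcast channel is chosen. The converse covers arbitrary codes and rests on an
entropy inequality of Kneser type.
\end{abstract}

\section{Introduction}

Information-theoretic secrecy began with Shannon \cite{Shannon}. Wyner \cite{Wyner} and
Csisz\'ar and K\"orner \cite{CK78} found the largest rate at which one message can be
sent to one receiver of a broadcast channel and concealed from the other. Liu et al.\
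\cite{Liu} gave each receiver a confidential message and obtained an inner bound by
combining wiretap coding with Marton's scheme \cite{Marton}. Their bound is tight for
several classes, including semi-deterministic channels; see \cite{GKP}. More recently,
Belzig et al.\ \cite{Belzig} extended it to quantum outputs and gave a multi-letter
capacity formula. Without secrecy, Huang, Liu and Liu \cite{HLL} showed that coding
over several letters can beat Marton's bound, and Salek and Smith \cite{SS} described
the capacity region by stationary auxiliary variables.

The security criterion has also been tightened over time. Maurer \cite{Maurer} replaced
normalized leakage by unnormalized leakage, which is called strong secrecy. Hou and
Kramer \cite{HK} added \emph{stealth}: the eavesdropper's observation should look like
memoryless noise. They called the combination \emph{effective secrecy} and proved that
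it leaves the wiretap capacity unchanged. Bjelakovic, Mohammadi and Sta\'nczak
\cite{BMS} formulated effective secrecy for two confidential messages, where each
eavesdropper knows its own codeword, and studied it at the rates of \cite{Liu}. This
leaves the question whether the theorem of Hou and Kramer holds for two messages, that
is, whether the whole secrecy capacity region can be reached with stealth.

We show that it cannot. On some channels stealth reduces the capacity region to time
division, up to an arbitrarily small error, although strong secrecy alone permits almost
$3/2$ times the sum rate. At a fixed rate for one user, the other user can lose an
arbitrarily large factor. Hence no improvement of the scheme in \cite{BMS} that keeps
its stealth guarantee can achieve the secrecy capacity region of every channel. The
examples have large alphabets. The loss in sum rate never exceeds a factor $2$, and we do
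not determine where in $[3/2,2]$ its worst case lies.

Several ingredients come from earlier work. The coding scheme uses the random binning
method of \cite{YAG}. Random bipartite graphs are a known source of mutual information
that cannot be extracted \cite{Muchnik}. Lemma~\ref{lem:split} adapts the collision
argument of privacy amplification \cite{BBCM}. The main new step,
Lemma~\ref{lem:double}, was suggested by the Kneser theorem of Mirandola and Z\'emor
\cite{MZ}: the dimension of the coordinatewise product of two linear codes is at least
about the sum of their dimensions, unless the product splits into many blocks. Our
lemma assumes no linearity and has a different proof.

\subsection{Notation}

All random variables (RVs) take finitely many values, and logarithms have base $2$. We
write $[n]=\{1,\dots,n\}$, and $\bar t=3-t$ for $t\in\{1,2\}$. For a family $(X_e)$ we
put $X_{\cS}=(X_e)_{e\in\cS}$. If $\cS$ is random, $X_{\cS}$ is understood to include
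$\cS$. The Kullback--Leibler divergence is $\D(\cdot\|\cdot)$, and
$\D(\cdot\|\cdot|P_V)$ is its conditional version.

Let $Z$ be a family of $|Z|$ bits whose index set is determined by $U$. Its
\emph{deficiency} given $U$ is $\delta(Z|U)=\E|Z|-H(Z|U)\ge0$. We use the rules
\begin{align}
\delta(Z,Z'|U)&=\delta(Z|U)+\delta(Z'|Z,U),\label{eq:def1}\\
\delta(Z|U,U')&=\delta(Z|U)+I(Z;U'|U).\label{eq:def2}
\end{align}
Thus conditioning on $U'$ raises a deficiency by an amount between $0$ and $H(U')$.
The deficiencies of disjoint parts of $Z$, selected by $U$, sum to at most
$\delta(Z|U)$.

\section{System Model}

A discrete memoryless broadcast channel (DMBC) is a kernel $P(y_1,y_2|x)$ on finite
alphabets, used independently at each time. A code of length $n$ has independent uniform
messages $W_t\in[M_t]$, $t\in\{1,2\}$. Its stochastic encoder maps $(W_1,W_2)$ to
$(\V_1,\V_2,X^n)$ and transmits $X^n$. The \emph{codeword} $\V_t$ may be any RV that
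determines $W_t$. Receiver $t$ estimates $W_t$ from $Y_t^n$ and need not recover
$\V_t$. A sequence of codes is \emph{reliable at} $(R_1,R_2)$, where $R_t\ge0$, if both
average error probabilities vanish and $\liminf\frac1n\log M_t\ge R_t$ for both $t$.

\begin{definition}[Strong secrecy]
The region $\cC$ is the closure of the set of rate pairs at which some reliable sequence
of codes satisfies $I(W_{\bar t};Y_t^n|W_t)\to0$ for both $t$.
\end{definition}

A \emph{reference of memory} $\mu\ge0$ for receiver $t$ is a kernel of the form
\begin{align}\label{eq:ref}
Q_t(y^n|\mathbf v)=\prod_{i=1}^n Q_{t,i}(y_i|y_{i-\mu},\dots,y_{i-1},\mathbf v),
\end{align}
with nonpositive indices omitted. It describes what the receiver expects when the other
user is idle. Put $\Delta_t=\D(P_{Y_t^n|\V_t}\|Q_t|P_{\V_t})$.

\begin{definition}[Effective secrecy]\label{def:eff}
The region $\cC_\mu$ is the closure of the set of rate pairs at which some reliable
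sequence of codes, with some references of memory $\mu$, satisfies for both $t$
\begin{align}\label{eq:eff}
\D(P_{W_{\bar t}Y_t^n|\V_t}\|P_{W_{\bar t}}Q_t|P_{\V_t})
=I(W_{\bar t};\V_t,Y_t^n)+\Delta_t\to0 .
\end{align}
\end{definition}

\begin{remark}
The criterion of \cite{BMS}, averaged over codewords, is \eqref{eq:eff} with $\mu=0$,
with $\V_t$ the indexed Marton codeword, and with one particular reference.
Definition~\ref{def:eff} lets the designer choose both the codewords and the references,
which makes a converse stronger. Some restriction such as \eqref{eq:ref} is necessary,
since otherwise $Q_t=P_{Y_t^n|\V_t}$ makes stealth vacuous.
\end{remark}

The single-user secrecy capacities are \cite{CK78}
\[
C_t=\max_{V-X-(Y_1,Y_2)}\,[I(V;Y_t)-I(V;Y_{\bar t})].
\]
The \emph{time-division region} $\cT$ is the triangle with vertices $(0,0)$, $(C_1,0)$
and $(0,C_2)$.

\section{The Cost of Stealth for Broadcast Channels}

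Our main result is the following.

\begin{theorem}\label{thm:main}
Fix an integer $\mu\ge0$, a number $\eta>0$, and $x_1,x_2\in(0,1)$ with
$x_1+x_2<3/2$. There is a DMBC with $C_1,C_2>0$ such that
$(x_1C_1,x_2C_2)\in\cC$, whereas
\[
\frac{R_1}{C_1}+\frac{R_2}{C_2}\le1+\eta\qquad\text{for all }(R_1,R_2)\in\cC_\mu .
\]
\end{theorem}

For example, take $x_1=1/2$ and $x_2=1-\eta$. While user 2 is served at rate
$(1-\eta)C_2$, user 1 can obtain $C_1/2$ with strong secrecy, but at most $2\eta C_1$
with stealth.

Theorem~\ref{thm:main} follows from a more precise statement. For $g_1,g_2>2$ and
$c\in\{1,2\}$, let $\Pi(c)$ be the set of nonnegative pairs that are dominated by a
convex combination of
\[
(g_1,0),\qquad(0,g_2),\qquad(g_1-c,\,g_2-c).
\]
Distances between rate pairs are taken in the maximum norm.

\begin{theorem}\label{thm:regions}
Fix $\mu\ge0$, $g_1,g_2>2$ and $\eta>0$. For every sufficiently large integer $L$ there
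is a DMBC such that
\begin{itemize}
\item[(a)] the Hausdorff distance between $\cC/L$ and $\Pi(1)$ is at most $\eta$;
\item[(b)] every point of $\cC_\mu/L$ is within distance $\eta$ of $\Pi(2)$.
\end{itemize}
Part (b) remains true if \eqref{eq:eff} is relaxed to
\begin{align}\label{eq:weak}
I(W_1;\V_2,Y_2^n)=o(n),\qquad I(W_2;Y_1^n|W_1)=o(n),
\end{align}
together with $\Delta_2\le n$ and no condition on $\Delta_1$.
\end{theorem}

The next proposition collects what holds on every channel. Its rate bounds are those of
\cite{Liu,BMS}. It shows that the loss factor is at most $2$, and that the channel in
Theorem~\ref{thm:main} has to depend on $\mu$.

\begin{proposition}\label{prop:inner}
For every DMBC,
$\cT\subseteq\cC_0\subseteq\cC_1\subseteq\dots\subseteq\cC\subseteq[0,C_1]\times[0,C_2]$,
and $\bigcup_\mu\cC_\mu$ is dense in $\cC$. For every $P_{UV_1V_2X}$, the region
$\cC_0$ contains all positive pairs with
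\begin{align}\label{eq:inner}
R_t<H(V_t|V_{\bar t},Y_{\bar t},U)-H(V_t|Y_t,U),\qquad t\in\{1,2\}.
\end{align}
\end{proposition}

The first two subsections prove Proposition~\ref{prop:inner}. The third constructs the
channel and gives its achievable rates. The remaining ones contain the converse.

\subsection{Coding scheme}

We use two standard facts on random binning \cite{YAG,CKbook}. Let $(V^n,S^n)$ be
i.i.d., and give each sequence $v^n$ an independent uniform label from a set of size
$2^{nR+O(1)}$.
\begin{itemize}
\item If $R>H(V|S)$, then $V^n$ can be recovered from its label and $S^n$ with
exponentially small expected error probability.
\item If $R<H(V|S)$, then the expected variational distance between the law of
$(\text{label},S^n)$ and the product of the uniform law with $P_{S^n}$ is exponentially
small.
\end{itemize}

Let $(U^n,V_1^n,V_2^n,X^n,Y_1^n,Y_2^n)$ be i.i.d. By \eqref{eq:inner} we can choose
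$R_t'>H(V_t|Y_t,U)$ with $R_t+R_t'<H(V_t|V_{\bar t},Y_{\bar t},U)$. Label $V_t^n$ by a
pair $(W_t,G_t)$ of rates $(R_t,R_t')$. Fix labelings for which, for both $t$ and up to
exponentially small errors,
\begin{itemize}
\item[(i)] $V_t^n$ is recoverable from $(G_t,U^n,Y_t^n)$;
\item[(ii)] $(W_t,G_t)$ is uniform and independent of
$(U^n,V_{\bar t}^n,Y_{\bar t}^n)$.
\end{itemize}
Call the resulting joint law $P^\circ$, and put $G=(G_1,G_2,U^n)$. Each value of $G$
defines a code.

\subsubsection*{Encoding}
Given the messages, draw $(V_1^n,V_2^n,X^n)$ from its conditional law under $P^\circ$
given $(W_1,W_2,G)$. If the condition has probability zero, use any triple that has
positive probability given $U^n$. Set $\V_t=(W_t,V_t^n)$.

\subsubsection*{Decoding}
Receiver $t$ applies the decoder in (i) and outputs the message label of the result.

\subsection{Error analysis}

Let $\tilde P$ be the law obtained by drawing $G$ from $P^\circ_G$ and running its code
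with uniform messages. By (ii) for both $t$, the pair $(W_1,W_2)$ is under $P^\circ$
exponentially close to being uniform and independent of $G$. So $\tilde P$ and $P^\circ$
are exponentially close, and by (i) the error probabilities under $\tilde P$ vanish.

Take the references $Q_t=\prod_iP_{Y_t|V_tU}(y_i|v_{t,i},u_i)$.\footnote{The reference
in \cite{BMS} averages $P_{Y_2|V_1V_2}$ over $P_{V_1}$ rather than over $P_{V_1|V_2}$.
The two can differ when $V_1$ and $V_2$ are dependent. Our converse covers both.}
The average of \eqref{eq:eff} over $G$ is
\begin{align}\label{eq:avg}
I(W_{\bar t};\V_t,Y_t^n|G)+\E[-\log Q_t]-H(Y_t^n|\V_t,G),
\end{align}
evaluated under $\tilde P$. Under $P^\circ$ the last two terms together equal
$I(G_{\bar t};Y_t^n|V_t^n,U^n)$. All alphabets have size $2^{O(n)}$, so (ii) and the
uniform continuity of entropy \cite[Lemma 2.7]{CKbook} show that \eqref{eq:avg} vanishes
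under $P^\circ$. Moreover, $-\log Q_t=O(n)$ on the supports of both laws. Hence
\eqref{eq:avg} also vanishes under $\tilde P$. Some value of $G$ therefore makes both
error probabilities and both divergences vanish. This proves that \eqref{eq:inner} is
achievable.

The same argument with $U,V_{\bar t},W_{\bar t},G_{\bar t}$ constant gives the corners
of $\cT$. Concatenating independent codes adds their divergences, so
$\cT\subseteq\cC_0$. The bound $R_t\le C_t$ is the wiretap converse, with $W_{\bar t}$
regarded as encoder randomness. The other inclusions follow from the definitions.

Finally, take a reliable and strongly secret sequence of codes at a positive rate pair.
Apply \eqref{eq:inner} to the $j$-fold channel, with $V_t$ the messages of the code of
length $j$. The right side is $\log M_t-o(j)$. The references are products over blocks of
length $j$, so they have memory $j-1$. Letting $j\to\infty$ proves density and completes
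the proof of Proposition~\ref{prop:inner}.

\subsection{The channel}

Put $g=\max(g_1,g_2)$. We choose a large integer $d\ge\max(4g,2\mu+1)$, then a large
integer $r>d$, and then a large $L$. Set
\[
k=dL,\qquad w=dk,\qquad\gamma_t=\lceil g_tL\rceil,\qquad
\lambda=k-\max(\gamma_1,\gamma_2),\qquad\tau=\lceil\sqrt L\,\rceil .
\]
Then $k/2\le\lambda\le k$. The symbol $o(L)$ refers to $L\to\infty$ with
$\mu,g_1,g_2,d,r$ fixed. It is uniform over block lengths, codes and distributions.

The input alphabet is a set $\cX\subseteq\mathbb F_2^w\times\mathbb F_2^w$ with
$|\cX|\ge2^{2w-k-1}$ and
\begin{align}\label{eq:graph}
|\cX\cap(S\times S')|\le2^{1-k}|S||S'|+(w+3)(|S|+|S'|)
\quad\text{for all }S,S'\subseteq\mathbb F_2^w .
\end{align}
To find one, include each pair independently with probability $2^{-k}$. Then
$\E\,2^{|\cX\cap(S\times S')|}\le2^{2^{1-k}|S||S'|}$. By Markov's inequality,
\eqref{eq:graph} fails for given nonempty $S,S'$ with probability at most
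$2^{-(w+3)(|S|+|S'|)}$. These probabilities sum to at most
$(\sum_{j\ge1}8^{-j})^2=1/49$. By Chebyshev's inequality, the size bound fails with
probability at most $1/4$.

An \emph{$\ell$-bit hash} of $a\in\mathbb F_2^w$ is $Ta$, where $T$ is a uniform binary
$\ell\times w$ matrix. On input $(A,B)\in\cX$ the channel acts as follows.
\begin{itemize}
\item Receiver 1 gets a $k$-bit hash of $A$ and a $(k-\gamma_2)$-bit hash of $B$.
\item Receiver 2 gets a $(k-\gamma_1)$-bit hash of $A$ and a $k$-bit hash of $B$. With
probability $1/r$ it also gets $A$ itself, and otherwise an erasure symbol. We call the
first event a \emph{flash}.
\end{itemize}
Each receiver also gets its own two matrices. The matrices and the flash event are
independent of each other and of the input, and are drawn anew at each use.

\subsubsection*{One user}
Some $b$ has at least $2^{w-k-1}\ge2^k$ neighbors in $\cX$. Fix $B=b$ and let $A$ be
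uniform on $2^k$ of them. The expected number of these neighbors that are consistent with
the hash at receiver 1 is at most $2$, so $H(A|Y_1)\le1$. Also
$H(A|Y_2)\ge(1-1/r)\gamma_1$. The same reasoning applies to user 2, and thus
\begin{align}\label{eq:single}
C_t\ge(1-1/r)\gamma_t-1 .
\end{align}

\subsubsection*{Both users}
Draw $(A,B)$ uniformly from $\cX$ and send it $d$ times. Receiver 1 obtains $w$ random
equations in $A$, so $H(A|Y_1^d)\le1$. We have $H(A|B)\ge w-k-1$, and with probability
at least $1-d/r$ there is no flash. Therefore
\[
H(A|B,Y_2^d)\ge(1-d/r)\big(w-k-1-d(k-\gamma_1)\big)=(1-d/r)(d\gamma_1-k-1).
\]
The corresponding bounds hold for $B$. Proposition~\ref{prop:inner} for the $d$-fold
channel, with $V_1=A$ and $V_2=B$, shows that $\cC$ contains the pair
\begin{align}\label{eq:rep}
R_t=(1-d/r)(\gamma_t-L)-1,\qquad t\in\{1,2\}.
\end{align}

Each user loses about $L=k/d$ bits per use, because the $k$ bits of mutual information
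between $A$ and $B$ are paid once per block. This code is not stealthy, since a flash
predicts the other hashes in its block. We will show that stealthy codes pay at least
about $2L$ bits at the times when they serve both users. The only property of $\cX$ that
we need for this is the following.

\begin{lemma}\label{lem:graph}
Let $(A,B)$ take values in $\cX$, and let $U$ be any RV. Let $\alpha$ be a $p$-bit
function of $(A,U)$ and $\beta$ a $q$-bit function of $(B,U)$, where $p,q\ge\tau$. Then
\[
I(A;B|U)\ge\frac kp\,H(\alpha|B,U)-\frac kq\,\delta(\beta|A,U)-o(L).
\]
\end{lemma}

\begin{IEEEproof}
By averaging we may take $U$ constant. Put $s=6\log w$, which is less than $k$ for large
$L$. Call $(a,b)$ \emph{spread} if $P(a|b)\le2^{-s}$ and $P(b|a)\le2^{-s}$. Call it
\emph{exceptional} if it is spread and $P(a,b)\le2^{k-s}P(a)P(b)$.

For integers $0\le u,v<2w$ let $S_u=\{a:2^{-u-1}<P(a)\le2^{-u}\}$, and define $S_v'$ in
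the same way for $B$. The cells $S_u\times S_v'$ cover all but $2^{1-w}$ of the
probability. By \eqref{eq:graph}, a cell contains at most
\[
2^{u+v+3-k}+(w+3)(2^{u+1}+2^{v+1})
\]
points of $\cX$. An exceptional point in it has probability at most
$2^{-s}\min(2^{k-u-v},2^{-u},2^{-v})$. So for large $L$ the exceptional points have
total probability at most $4w^2(4w+20)2^{-s}+2^{1-w}\le1/w$.

The information density exceeds $k-s$ at every other spread point, and its negative part
has expectation at most $1$. Since $k\le w$,
\[
I(A;B)\ge k\Pr(\text{spread})-s-2 .
\]
For each $b$, fewer than $2^s$ values $a$ have $P(a|b)>2^{-s}$. Hence
\[
H(\alpha|B)\le1+s+p\Pr\big(P(A|B)\le2^{-s}\big),
\]
and likewise for $\beta$. By the union bound,
\[
\Pr(\text{spread})\ge\frac{H(\alpha|B)}p+\frac{H(\beta|A)}q-1-\frac{2(s+1)}\tau .
\]
The lemma follows because $2k(s+1)/\tau+s+2=o(L)$.
\end{IEEEproof}

\subsection{Strong secrecy criterion}\label{sec:secrecy}

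We first show that random hashes split any family of symbols into a part that they
reveal and a part on which they are almost uniform.

\begin{lemma}\label{lem:split}
Let $X=(X_e)_{e\in\cI}$ be a family of RVs in $\mathbb F_2^w$, and let $U$ be any RV. Let
$Z_e=T_eX_e$ be $\ell(e)$-bit hashes whose matrices $T=(T_e)$ are independent of each
other and of $(X,U)$. Put $\ell(\cS)=\sum_{e\in\cS}\ell(e)$. There is a set
$\cD\subseteq\cI$, determined by $(X,U)$, such that
\begin{align}\label{eq:split}
H(X_{\cD}|U)+\E\,\ell(\cD^c)-H(Z|U,T)\le2|\cI| .
\end{align}
Moreover, for every random set $\cD$ such that $(\cD,X,U)$ is independent of $T$, the
left side of \eqref{eq:split} equals
\begin{align}\label{eq:split2}
H(X_{\cD}|Z,U,T)+\delta(Z_{\cD^c}|X_{\cD},U,T).
\end{align}
\end{lemma}

\begin{IEEEproof}
For each $(x,u)$ let $\cD$ minimize $\varphi(\cS)=-\log P(x_{\cS}|u)+\ell(\cS^c)$, with
a fixed rule for ties. Let $X'$ be a conditionally independent copy of $X$ given $U$.
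Summing over the set on which $X'$ agrees with $x$ gives
\[
\Pr(T_eX_e'=T_ex_e\text{ for all }e\mid U=u)
\le\sum_{\cS}P(x_{\cS}|u)2^{-\ell(\cS^c)}\le2^{|\cI|-\varphi(\cD)} .
\]
Jensen's inequality in $T$ yields $H(Z|U,T)\ge\E\varphi(\cD)-|\cI|$. On the other hand,
$2^{-|\cI|}P(x_{\cS}|u)$ is a probability distribution on pairs $(\cS,x_{\cS})$, so
\[
H(X_{\cD}|U)+\E\,\ell(\cD^c)\le\E\varphi(\cD)+|\cI| .
\]
This proves \eqref{eq:split}. Expanding $H(X_{\cD},Z|U,T)$ in two ways gives
\eqref{eq:split2}.
\end{IEEEproof}

Now consider a reliable sequence of codes that satisfies \eqref{eq:weak}. This covers
strong secrecy, by the choice $\V_2=W_2$. We write $\lesssim$ for an inequality that
holds for all large $n$ up to an absolute constant times $n$. The constant does not
depend on $L$.

Let $\cI=\{1,2\}\times[n]$, $X_{(1,i)}=A_i$ and $X_{(2,i)}=B_i$. Denote the matrices,
hashes and hash lengths of receiver $t$ by $T_t$, $Z_t$ and $\ell_t$, and put
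$O_t=(T_t,Z_t)$. If $\cP$ is the set of flash times, then $Y_1^n=O_1$ and
$Y_2^n=(O_2,A_{\cP})$.

Apply Lemma~\ref{lem:split} to $Z_1$ given $W_1$, to $Z_2$ given $W_2$, and to $Z_2$
given $\V_2$. Call the resulting sets $\cD_1$, $\cD_2$ and $\cE_0$. The triple
$\Lambda=(\cD_1,\cD_2,\cE_0)$ has entropy at most $6n$. It is a function of the
encoder's variables, which are jointly independent of $(T_1,T_2,\cP)$. \emph{All
information quantities for this code are from now on conditioned on $\Lambda$, unless
stated otherwise.} This changes each of them by at most $6n$.

For every set $\cS$ determined by $\Lambda$ and every encoder variable $U$,
\begin{align}\label{eq:trivial}
H(Z_t|U,T_t)\le H(X_{\cS}|U)+\E\,\ell_t(\cS^c).
\end{align}
We say that $\cS$ \emph{splits} $Z_t$ given $U$ if the reverse inequality holds in the
sense of $\lesssim$. Both terms in \eqref{eq:split2} are then $\lesssim0$. Each of the
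three sets above splits its hashes.

The set $\cE=\cE_0\cup\cD_2$ also splits $Z_2$ given $\V_2$. Indeed, the splitting
property of $\cD_2$ and \eqref{eq:trivial} for $\cD_2\cap\cE_0$ give
\[
H(X_{\cD_2}|X_{\cD_2\cap\cE_0},W_2)\lesssim\E\,\ell_2(\cD_2\setminus\cE_0).
\]
Since $\V_2$ determines $W_2$, it follows that
\[
H(X_{\cE}|\V_2)+\E\,\ell_2(\cE^c)\lesssim H(X_{\cE_0}|\V_2)+\E\,\ell_2(\cE_0^c)
\lesssim H(Z_2|\V_2,T_2).
\]

Define
\begin{align*}
U_1&=X_{\cD_1\cap\cE},&\cS_1&=\{i:(1,i)\in\cD_1\setminus\cE\},\\
U_2&=X_{\cD_1\cap\cD_2},&\cS_2&=\{i:(2,i)\in\cD_2\setminus\cD_1\}.
\end{align*}
Informally, $\cS_t$ contains the times at which user $t$ decodes its symbol and the
other user does not.

The splitting property of $\cD_1$, Fano's inequality and \eqref{eq:trivial} give, in this
order,
\[
H(W_1,X_{\cD_1})+\E\,\ell_1(\cD_1^c)\lesssim H(W_1,Z_1|T_1)\lesssim H(Z_1|T_1)
\le H(U_1)+\E\,\ell_1\big((\cD_1\cap\cE)^c\big).
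\]
Thus
\begin{align}\label{eq:up}
H(W_1,X_{\cD_1}|U_1)\lesssim\E\,\ell_1(\cD_1\setminus\cE).
\end{align}
In the other direction,
\begin{align}
H(W_1,X_{\cD_1}|\V_2,X_{\cE})
&\ge H(Z_{2,\cD_1\setminus\cE}|\V_2,X_{\cE},T_2)+H(W_1|\V_2,X_{\cE},O_2)\nonumber\\
&\gtrsim\E\,\ell_2(\cD_1\setminus\cE)+\log M_1 .\label{eq:low}
\end{align}
The last step uses \eqref{eq:weak} and both terms of \eqref{eq:split2} for $\cE$.

Subtract \eqref{eq:low} from \eqref{eq:up}. The difference $\ell_1-\ell_2$ equals
$\gamma_1$ on the symbols $A_i$ and is negative on the symbols $B_i$. Hence
\[
\log M_1+I(W_1,X_{\cD_1};\V_2,X_{\cE}|U_1)\lesssim\gamma_1\E|\cS_1| .
\]
The same argument applies to user 2, with decoded set $\cD_2$ and with $(W_1,\cD_1)$ in
place of $(\V_2,\cE)$. The only change is that Fano's inequality now gives
$H(W_2|O_2)\lesssim wn/r$, because $O_2$ omits the flashes. So
\[
\log M_2+I(W_2,X_{\cD_2};W_1,X_{\cD_1}|U_2)\lesssim\gamma_2\E|\cS_2|+wn/r .
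\]
Let $\cN=\cS_1\cap\cS_2$. Then $A_{\cN}$ is part of $X_{\cD_1}$, and $B_{\cN}$ is part
of $X_{\cD_2}$ and hence of $X_{\cE}$. We conclude that
\begin{align}\label{eq:rate}
\log M_t+I(A_{\cN};B_{\cN}|U_t)\lesssim\gamma_t\E|\cS_t|+wn/r,\qquad t\in\{1,2\}.
\end{align}

Let $\alpha_i$ be the first $\lambda$ bits of the hash of $A_i$ at receiver 2. Let
$\beta_i$ be the first $\lambda$ bits of the hash of $B_i$ at receiver 1. Then
$\alpha_{\cN}$ is part of $Z_{2,\cE^c}$ and $\beta_{\cN}$ is part of $Z_{1,\cD_1^c}$.
Each $U_t$ is part of both $X_{\cE}$ and $X_{\cD_1}$. So \eqref{eq:split2} gives, for
both $t$,
\begin{align}\label{eq:d01}
\delta(\alpha_{\cN}|B_{\cN},U_t,T_1,T_2)\lesssim0,\qquad
\delta(\beta_{\cN}|A_{\cN},U_t,T_1,T_2)\lesssim0 .
\end{align}

\subsection{Stealth criterion}

Let $\cP^+$ be the set of times within distance $\mu$ of $\cP$. Stealth enters the proof
only through the following consequence: the hashes away from the flashes stay almost
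uniform when the flashed symbols are known. Precisely, for both $t$,
\begin{align}\label{eq:d2}
\delta(\alpha_{\cN\setminus\cP^+}|A_{\cN\cap\cP},B_{\cN},U_t,T_1,T_2,\cP)
\lesssim\Delta_2 .
\end{align}

To prove this, note that no factor in \eqref{eq:ref} involves both a time in $\cP$ and a
time outside $\cP^+$. Conditioning on the value of $\cP$ restricts each output letter
separately. Under the reference, the outputs on $\cP$ and those outside $\cP^+$ are
therefore independent given $\V_2$, $\cP$ and the outputs on $\cP^+\setminus\cP$. By the
chain rule for divergence, the corresponding conditional mutual information under the
true law is at most $\Delta_2$.

Write $O^+$ for the part of $O_2$ at the times in $\cP^+$. It follows that
$I(A_{\cP};O_2|O^+,\V_2,\cP)\le\Delta_2$ before conditioning on $\Lambda$. Restoring
$\Lambda$ and using $H(X_{\cE}|O_2,\V_2)\lesssim0$, we obtain
\[
I(A_{\cP};O_2,X_{\cE}|O^+,\V_2,\cP)\lesssim\Delta_2 .
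\]
With $\Gamma=(T_2,X_{\cE},O^+,\V_2,\cP)$, the chain rule gives
$I(A_{\cP};\alpha_{\cN\setminus\cP^+}|\Gamma)\lesssim\Delta_2$.

The hashes in $O^+$ are either functions of $(T_2,X_{\cE})$ or parts of $Z_{2,\cE^c}$
that are disjoint from $\alpha_{\cN\setminus\cP^+}$. Since $\cP$ is independent of the
encoder and the matrices, \eqref{eq:def1} and \eqref{eq:split2} give
$\delta(\alpha_{\cN\setminus\cP^+}|\Gamma)\lesssim0$. By \eqref{eq:def2},
$\delta(\alpha_{\cN\setminus\cP^+}|A_{\cP},\Gamma)\lesssim\Delta_2$. Adding the
independent $T_1$ and dropping part of the conditioning proves \eqref{eq:d2}.

The next lemma shows that this property doubles the lower bound on the mutual information
in \eqref{eq:rate}. It does not refer to a code.

\begin{lemma}\label{lem:double}
Fix $\cN\subseteq[n]$. Let $(A_i,B_i)$, $i\in\cN$, take values in $\cX$, let $U$ be any
RV, and write $A=A_{\cN}$ and $B=B_{\cN}$. Let $\alpha_i$ and $\beta_i$ be
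$\lambda$-bit functions of $A_i$ and $B_i$, respectively. Let $\cP\subseteq[n]$ contain
each index independently with probability $1/r$, independently of $(A,B,U)$. Put
\[
\delta_0=\delta(\alpha_{\cN}|B,U),\qquad\delta_1=\delta(\beta_{\cN}|A,U),\qquad
\delta_2=\delta(\alpha_{\cN\setminus\cP^+}|A_{\cN\cap\cP},B,U,\cP).
\]
Then
\begin{align}
I(A;B|U)&\ge\frac\lambda d|\cN|-\delta_0-2\delta_1-o(L)n,\label{eq:once}\\
I(A;B|U)&\ge\Big(2-\frac{2\mu+1}d\Big)\frac\lambda d|\cN|-\frac{2\mu kn}r
-(r+4)(\delta_1+\delta_2)-o(L)n.\label{eq:twice}
\end{align}
\end{lemma}

\begin{IEEEproof}
By the chain rule, $I(A;B|U)\ge\sum_{i\in\cN}I(A_i;B_i|A_{\cN\cap[i-1]},U)$. Apply
Lemma~\ref{lem:graph} to each term with $\alpha=A_i$ and $\beta=\beta_i$. Since
$k/w=1/d$ and $k/\lambda\le2$, the sum is at least $H(A|B,U)/d-2\delta_1-o(L)n$. As
$H(A|B,U)\ge\lambda|\cN|-\delta_0$, this proves \eqref{eq:once}.

For \eqref{eq:twice} we expose $B$ in $r$ rounds. Each round exposes a sparse random set
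of symbols, together with the symbols that thereby become nearly determined. The symbols
of the first kind will contribute about $\lambda|\cN|/d$ in total, and so will those of
the second kind.

\emph{Step 1: the rounds.}
Give each $i\in[n]$ an independent uniform color in $[r]$, independently of $(A,B,U)$.
Let $\cP_j$ be the class of color $j$. It has the law of $\cP$. In Steps 1 and 2 the
coloring is fixed.

Start with $\cF_0=\emptyset$. In round $j$ let
$\cJ_j=(\cN\cap\cP_j)\setminus\cF_{j-1}$. Apply Lemma~\ref{lem:split} to
$(B_i)_{i\in\cN}$, with new independent $\tau$-bit hashes and side variable
$(A,U,B_{\cF_{j-1}\cup\cJ_j})$. Call the resulting set $\cH_j$, and put
\[
\cK_j=\cH_j\setminus(\cF_{j-1}\cup\cJ_j),\qquad\cF_j=\cF_{j-1}\cup\cJ_j\cup\cK_j .
\]
The set $\cF_j$ depends only on $(A,B,U)$ and $\cP_1,\dots,\cP_j$, and not on the new
matrices. Also $\cF_r=\cN$. The sequence $\Phi=(\cF_1,\dots,\cF_r)$ has entropy at most
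$n\log r$. Let $U^*$ consist of $U$, $\Phi$ and all the new matrices.

By \eqref{eq:split}, the entropy of $B_{\cH_j}$ given the side variable is at most
$(\tau+2)n$. Describing $B$ round by round therefore gives
\begin{align}\label{eq:count}
\lambda|\cN|-\delta_1\le H(B|A,U)\le w\sum_j\E|\cJ_j|+r(\tau+2)n .
\end{align}

Put $\beta_i^{(1)}=\beta_i$ and $q_1=\lambda$. For $j>1$, let $\beta_i^{(j)}$ be the
hash of $B_i$ from round $j-1$, and put $q_j=\tau$. The deficiency
\[
\zeta_j=\delta\big(\beta^{(j)}_{\cN\setminus\cF_{j-1}}\big|A,B_{\cF_{j-1}},U^*\big)
\]
is at most $\delta_1+n\log r$ for $j=1$. By \eqref{eq:split2} it is at most
$2n+n\log r$ for $j>1$. Since $k/\tau=o(L)$,
\begin{align}\label{eq:zeta}
\sum_j\frac k{q_j}\zeta_j\le2\delta_1+o(L)n .
\end{align}

\emph{Step 2: the information in one round.}
The new matrices are independent of $(A,B,U,\Phi)$. So the chain rule gives
\begin{align}\label{eq:chain}
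I(A;B|U)+n\log r\ge I(A;B|U^*)
\ge\sum_jI(A_{\cJ_j\cup\cK_j};B_{\cJ_j\cup\cK_j}|B_{\cF_{j-1}},U^*).
\end{align}
Note that the symbols $A_i$ of earlier rounds do not appear in the conditioning.

For each value of $\Phi$, list $\cJ_j$ in increasing order and then $\cK_j$. Expand the
$j$th term of \eqref{eq:chain} over the symbols $A_i$ in this order. The contribution of
$i$ is at least $I(A_i;B_i|A_{\prec i},B_{\cF_{j-1}},U^*)$, where $A_{\prec i}$ denotes
the symbols listed before $i$ in this round. Apply Lemma~\ref{lem:graph} with
$\beta=\beta_i^{(j)}$, taking $\alpha=\alpha_i$ for $i\in\cJ_j$ and $\alpha=A_i$ for
$i\in\cK_j$. Conditioning the entropy of $\alpha$ on all of $B$, and the deficiency of
$\beta$ on all of $A$, only weakens the bound. Summing and using \eqref{eq:zeta}, we get
\begin{align}\label{eq:round}
I(A;B|U)\ge\sum_j\Big[k\,\E|\cJ_j|-\frac k\lambda\theta_j
+\frac1dH(A_{\cK_j}|A_{\cJ_j},B,U,\Phi)\Big]-2\delta_1-o(L)n,
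\end{align}
where
\[
\theta_j=\sum_{i\in\cN\cap\cP_j}\delta(\alpha_i|A_{\cN\cap\cP_j\cap[i-1]},B,U,\Phi).
\]
In $\theta_j$ we have enlarged $\cJ_j$ to $\cN\cap\cP_j$, both in the sum and in the
conditioning. This can only increase it.

\emph{Step 3: averaging over the coloring.}
Expectations now include the coloring. By \eqref{eq:def2} and the chain rule, removing
$\Phi$ from the conditioning lowers $\theta_j$ by at most
$I(A_{\cN\cap\cP_j};\Phi|B,U)\le n\log r$.

Fix $i\in\cN$ and put $\cP'=\cP_j\setminus\{i\}$. The probability that $i\in\cP_j$ and
$i\in(\cP')^+$ is at most $2\mu/r^2$. On this event we bound the deficiency of
$\alpha_i$ by $\lambda$. Otherwise we bound it by
$\delta(\alpha_i|A_{\cN\cap\cP'},B,U)$. Since the event $i\in\cP_j$ is independent of
$\cP'$,
\[
\E\big[\mathbf 1\{i\in\cP_j,\ i\notin(\cP')^+\}\,\delta(\alpha_i|A_{\cN\cap\cP'},B,U)\big]
=\frac1{r-1}\,
\E\big[\mathbf 1\{i\notin\cP_j^+\}\,\delta(\alpha_i|A_{\cN\cap\cP_j},B,U)\big].
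\]
The expectations on the right sum over $i$ to at most $\delta_2$. Hence
\begin{align}\label{eq:theta}
\sum_j\frac k\lambda\E\theta_j\le4\delta_2+\frac{2\mu kn}r+2rn\log r .
\end{align}

Next, $\alpha_{\cK_j\setminus\cP_j^+}$ is a function of $A_{\cK_j}$. It is also a part
of $\alpha_{\cN\setminus\cP_j^+}$ that is selected by $\Phi$. Therefore
\begin{align}\label{eq:K}
\E\,H(A_{\cK_j}|A_{\cJ_j},B,U,\Phi)
\ge\lambda\,\E|\cK_j\setminus\cP_j^+|-\delta_2-n\log r .
\end{align}

To bound the size of this set, condition on $(A,B,U)$ and $\cP_1,\dots,\cP_{j-1}$. This
fixes $\cF_{j-1}$. An index $i\in\cN\setminus\cF_{j-1}$ has none of the first $j-1$
colors, so it lies in $\cJ_j$ with probability $\pi=1/(r-j+1)$. It can lie in
$\cK_j\cap\cP_j^+$ only if one of its at most $2\mu$ neighbors in time has color $j$,
which has probability at most $2\mu\pi$. Thus
$\E|\cK_j\cap\cP_j^+|\le2\mu\,\E|\cJ_j|$. Put $\nu=\sum_j\E|\cJ_j|$. The sets $\cJ_j$
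and $\cK_j$ partition $\cN$, so
\begin{align}\label{eq:Ksize}
\sum_j\E|\cK_j\setminus\cP_j^+|\ge|\cN|-(2\mu+1)\nu .
\end{align}

Substitute \eqref{eq:theta}--\eqref{eq:Ksize} into the average of \eqref{eq:round}, and
use $\lambda\le k$. This gives
\[
I(A;B|U)\ge\Big(1-\frac{2\mu+1}d\Big)k\nu+\frac\lambda d|\cN|
-\frac{2\mu kn}r-2\delta_1-(r+4)\delta_2-o(L)n .
\]
Finally, \eqref{eq:count} gives $k\nu\ge(\lambda|\cN|-\delta_1)/d-o(L)n$. Since
$d\ge2\mu+1$, inequality \eqref{eq:twice} follows.
\end{IEEEproof}

\subsection{The rate regions}

We return to the codes of Section~\ref{sec:secrecy}. Apply Lemma~\ref{lem:double} with
$U=U_t$ for each value of $(\Lambda,T_1,T_2)$, and average. By \eqref{eq:d01}, the
averages of $\delta_0$ and $\delta_1$ are $\lesssim0$. If $\Delta_2\le n$, then
\eqref{eq:d2} gives the same for $\delta_2$. Each of these terms then contributes only
$o(L)n$.

Put $s_t=\E|\cS_t|/n$ and $\sigma=\E|\cN|/n$. Insert \eqref{eq:once} or
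\eqref{eq:twice} into \eqref{eq:rate}, and use $\lambda/d=(1-g/d)L-O(1)$. For all large
$n$ we obtain
\begin{align}\label{eq:final}
\frac{\log M_t}{nL}\le g_ts_t-c\,\sigma+\frac{2\mu+1+2g}d+\frac{d^2+2\mu d}r
+\frac{o(L)}L .
\end{align}
This holds with $c=1$ under \eqref{eq:weak}, and with $c=2$ if in addition
$\Delta_2\le n$.

Choose $d$, then $r$, and then $L$ so large that the last three terms sum to at most
$\eta$. The main terms form the pair
\[
(s_1-\sigma)(g_1,0)+(s_2-\sigma)(0,g_2)+\sigma(g_1-c,\,g_2-c).
\]
The weights are nonnegative and sum to $\E|\cS_1\cup\cS_2|/n\le1$, so this pair lies in
$\Pi(c)$. This proves part (b) of Theorem~\ref{thm:regions} and the outer bound in part
(a). For large $r$ and $L$, the inner bound in (a) follows from \eqref{eq:single},
\eqref{eq:rep} and time sharing. This completes the proof of
Theorem~\ref{thm:regions}.

To deduce Theorem~\ref{thm:main}, choose $x_t'\in(1/2,1)$ with $x_t'>x_t$ and
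$x_1'+x_2'=3/2$. Put $g_t=1/(1-x_t')>2$. Then $1/g_1+1/g_2=1/2$, and so
\[
\frac{g_1-2}{g_1}+\frac{g_2-2}{g_2}=1 .
\]
Thus $\Pi(2)$ is the triangle with vertices $(0,0)$, $(g_1,0)$ and $(0,g_2)$, while
$\Pi(1)$ contains $(g_1-1,g_2-1)=(x_1'g_1,x_2'g_2)$.

Apply Theorem~\ref{thm:regions} with accuracy $\eta'$. By
Proposition~\ref{prop:inner}, $C_t$ is the largest $t$th coordinate in $\cC$, so
$|C_t/L-g_t|\le\eta'$. For small enough $\eta'$, part (a) gives
$(x_1C_1,x_2C_2)\in\cC$, and part (b) gives $R_1/C_1+R_2/C_2\le1+\eta$ on $\cC_\mu$.
This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\end{document}
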